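# Short Proofs for Template Invariants of Succinctly Represented Control Flow Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least inductive invariants in template linear constraint domains, for programs whose transitions are existentially quantified formulas of linear real arithmetic. All coefficients are rational. Gawlitza and Monniaux showed that max-strategy iteration computes this invariant in exponential time and polynomial space, and that the associated reachability problem is $\Pi_2^p$-complete. Both results rest on a theory of fixpoints of monotone concave operators developed in earlier papers.

We give short, self-contained proofs of both results, allowing strict inequalities and infinite bounds. For the algorithm, the earlier theory is replaced by one loop invariant: the current value is the least post-solution above the values at which the strategy was last switched. For the complexity result no strategies are needed, since the least invariant is a vertex of an arrangement of hyperplanes with small coefficients.

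## 1. Introduction

A static analyzer proves that an error state is unreachable by exhibiting a set of states that contains the initial states, is closed under transitions, and avoids the error. Abstract interpretation [3] looks for such an *inductive invariant* within a fixed family of sets. In a *template linear constraint domain* [12], these are the polyhedra $\{x \mid Tx\le d\}$, where the matrix $T$ is given and the bounds $d$ are unknown. Intervals and octagons are examples.

### 1.1. Strategy iteration

Every program has a least inductive invariant in such a domain, but Kleene iteration need not reach it in finitely many steps. Gawlitza and Seidl [7, 8] compute it by *max-strategy iteration*. Their algorithm selects one incoming transition for each bound, solves the resulting system by linear programming, and revises the selection wherever a bound is violated. Gawlitza and Monniaux [5, 6] extended it to edges labelled by formulas. A formula may describe exponentially many paths, and an SMT solver finds the useful ones.

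The delicate step is the use of linear programming. The algorithm needs the *least* fixpoint of the current strategy above the previous value, whereas a linear program yields the supremum of *all* real pre-solutions. For an arbitrary strategy these differ, as the equation $d=d$ shows. One must prove that they agree for the strategies that the algorithm visits.

The article [6] quotes this fact from earlier work, and derives both termination and membership in $\Pi_2^p$ from it. The proof in [9] uses a notion of *feasibility*. The variables are partitioned into blocks according to their local dependencies, and each block must have a pre-solution strictly below the fixpoint, from which the fixpoint is reached.

### 1.2. Contributions

We reprove the two main results of [6]. They concern programs over real variables, with rational linear arithmetic formulas as transitions and a given rational template matrix.

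1. Whichever improvements it chooses, max-strategy iteration computes the least inductive invariant, by SMT queries and linear programs of polynomial size. It runs in exponential time and polynomial space (Theorem 7).
2. Deciding whether this invariant marks a given program point as reachable is $\Pi_2^p$-complete. Hardness holds with one program variable, one loop head and one template constraint (Theorems 8 and 11).

For the first result, we record the value that each bound had just before its last switch. Monotonicity alone shows that the current value is the least post-solution above these *thresholds* (Lemma 4). A larger pre-solution, reflected through the current value, would give a smaller post-solution above the thresholds (Lemma 5). These two lemmas replace feasibility. The thresholds need not form a pre-solution, so no partition or dependency analysis is required. Linear programming duality is not used either.

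The second result has an independent proof. A reader interested only in the complexity can go from Section 3 directly to Section 6.

### 1.3. Other related work

The algorithm and the reduction in Section 6.1 are those of [6]; we only shorten the encoding in the reduction. Applying concavity along a line through a fixpoint is an idea of Gawlitza and Seidl [9, Lemmas 5 and 6], and our Lemma 5 is a variation on it. Locally minimal fixpoints were studied by Adjé, Gaubert and Goubault [1] in connection with min-strategy iteration [2]. We are not aware of an earlier use of the invariant in Lemma 4.

Monniaux and Seidl [11] recently revisited max-strategy iteration. They derive leastness from a uniqueness property of the visited systems, which they quote from earlier work for bounded affine rational equations. They handle unbounded systems through a symbolic upper bound. Our analysis also shows that no strategy is visited twice, which saves a factor in the bound of [6]. Such a statement appears for a related algorithm in [10].

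Membership in $\Pi_2^p$ can also be deduced from Sontag's theorem [14], which places linear real arithmetic with a fixed number of quantifier alternations at the corresponding level of the polynomial hierarchy. We do not invoke that theorem. Section 6.2 belongs to the same circle of ideas, however, and its use of test points is classical [4, 16].

## 2. Basics

### 2.1. Notations

Let $\overline{\mathbb R}=\mathbb R\cup\{-\infty,\infty\}$ and $\sup\emptyset=-\infty$. For a finite set $K$, we order $\overline{\mathbb R}^K$ componentwise. Let $f$ be a monotone self-map of $\overline{\mathbb R}^K$. A vector $a$ is a *pre-solution* of $f$ if $a\le f(a)$, and a *post-solution* if $f(a)\le a$. We use the Knaster–Tarski theorem [15] in the following form.

> Above every pre-solution of $f$ there is a least post-solution, and it is a fixpoint.

Sizes are measured in bits. "Exponential" means $2^{L^{O(1)}}$, where $L$ is the input size.

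### 2.2. Linear programming

We use the following textbook facts [13].

- A finite supremum of a linear program is attained.
- If all variables are constrained to be non-negative, a finite supremum is attained at a *vertex*. This is the solution of a nonsingular square subsystem of the constraints, read as equations.
- The inverse of a nonsingular rational matrix has polynomial size, by Cramer's rule.
- Rational linear programs can be solved in polynomial time.

### 2.3. SAT modulo linear real arithmetic

A *formula* is built with $\wedge$ and $\vee$ from *atoms*, which are strict or non-strict linear inequalities with rational coefficients. Equalities are abbreviations, and negations can be absorbed into the atoms. A *path* through a formula is the conjunction of atoms obtained by keeping one argument of each disjunction. A formula is equivalent to the disjunction of its paths.

Satisfiability of a path is decided by a linear program that maximizes a common slack for its strict atoms. Hence satisfiability of formulas is in NP. By enumeration, a satisfiable path can be found in exponential time and polynomial space whenever one exists.

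## 3. The Framework

A *program* $G=(N,E,\mathrm{st})$ has a finite set $N$ of program points, a start point $\mathrm{st}$, and a finite set $E$ of edges $(u,s,v)$. The *statement* $s(x,x',y)$ is a formula. It relates the old state $x\in\mathbb R^n$ to the new state $x'\in\mathbb R^n$, using existentially quantified auxiliary variables $y$.

Fix a template matrix $T\in\mathbb Q^{m\times n}$ with nonzero rows $T_1,\dots,T_m$. The set of *coordinates* is $K=N\times\{1,\dots,m\}$. A vector $d\in\overline{\mathbb R}^K$ assigns the polyhedron $\{x\mid Tx\le d_v\}$ to the point $v$, where $d_v=(d_{v,1},\dots,d_{v,m})$. Define a monotone map $F$ by $F_{\mathrm{st},j}(d)=\infty$ and, for $v\ne\mathrm{st}$,

$$
F_{v,j}(d)=\sup\{\,T_jx' \mid (u,s,v)\in E,\ s(x,x',y),\ Tx\le d_u\,\}.
$$

We call $d$ *inductive* if $F(d)\le d$, and write $\mu$ for the least inductive vector. This is the abstract semantics $V^\sharp$ of [6]. A point $v$ is *abstractly reachable* if $\mu_v\neq(-\infty,\dots,-\infty)$. Using a different matrix at each program point would change only the notation.

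**Example 1 (Running example).** Take one variable, $T=(1)$, and the edges $(\mathrm{st},\,x'=0,\,1)$ and $(1,s,1)$, where

$$
s\;\equiv\; x'=x\ \vee\ (x<3\wedge x'=x/2+2).
$$

A real bound $d$ at point $1$ is inductive when $d\ge0$ and $d\ge\min(d,3)/2+2$. Thus $\mu_1=7/2$. ∎

## 4. Basic Observations

A *rule* for a coordinate $(v,j)$ with $v\neq\mathrm{st}$ consists of an edge $(u,s,v)$ and a path $p$ through $s$. We identify it with the monotone function

$$
r(d)=\sup\{\,T_jx' \mid p(x,x',y),\ Tx\le d_u\,\}.
$$

A triple $(x,x',y)$ that satisfies these constraints is a *witness at $d$*, and $T_jx'$ is its *value*. A start coordinate has a single rule, with no constraints, so its supremum is $\infty$. Each $F_i$ is the maximum of the finitely many rules for $i$.

The *closure* $\bar r$ is obtained from $r$ by making all inequalities non-strict. It is a linear program. Hence, for real $c$, we have $\bar r(d)\ge c$ exactly when $\bar r$ has a witness at $d$ of value at least $c$.

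**Lemma 2.** *Let $r$ be a rule.*

1. *If $r(d)>-\infty$, then $\bar r(d)=r(d)$.*
2. *Let $d$ and $e$ have the same infinite entries, and let $0<\lambda<1$. If $\bar r(d)>c$ and $\bar r(e)\ge c'$ for reals $c,c'$, then*
$$\bar r\big((1-\lambda)d+\lambda e\big)>(1-\lambda)c+\lambda c',$$
*where the convex combination leaves the infinite entries unchanged.*

*Proof.* (1) Let $z_0$ be a witness for $r$ and $z$ a witness for $\bar r$, both at $d$. Then $(1-\lambda)z+\lambda z_0$ is a witness for $r$ whenever $0<\lambda\le1$. Let $\lambda$ tend to $0$.

(2) Take the same convex combination of a witness at $d$ of value $>c$ and a witness at $e$ of value $\ge c'$. ∎

## 5. Max-Strategy Iteration

### 5.1. The algorithm

A *strategy* $\sigma$ assigns to each coordinate $i$ a function $\sigma_i$, which is either the constant $-\infty$ or the closure of a rule for $i$. It is thus a monotone self-map of $\overline{\mathbb R}^K$.

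The algorithm starts with $\sigma_i=-\infty$ and $\rho_i=-\infty$ for all $i$. While $\rho$ is not inductive, it performs the following round.

1. *Improvement.* Choose a nonempty set $S\subseteq K$ and, for each $i\in S$, a rule $r$ for $i$ with $r(\rho)>\rho_i$. *Switch* $i$ by setting $\sigma'_i=\bar r$. Keep $\sigma'_i=\sigma_i$ for $i\notin S$.
2. *Evaluation.* Let $\rho'$ be the least post-solution of $\sigma'$ above $\rho$. Continue with $(\sigma',\rho')$.

By Lemma 2(1), a rule and its closure agree above the vector at which the rule was chosen. Taking closures therefore does not affect the iterates, which are those of [6].

For the rest of this section, $(\sigma,\rho)$ is a pair reached by the algorithm, and primes refer to the next round.

**Lemma 3.** *We have $\rho=\sigma(\rho)$ and $\rho\le\mu$. Moreover $\rho'\ge\rho$, with strict inequality on $S$. In particular, $\rho_i=-\infty$ exactly when $i$ has never been switched.*

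*Proof.* We argue by induction on the rounds. From $\rho=\sigma(\rho)$ we get $\rho\le\sigma'(\rho)$, with strict inequality on $S$. By Knaster–Tarski, $\rho'$ exists and $\rho'=\sigma'(\rho')\ge\sigma'(\rho)$.

Every rule $r$ chosen so far had a value $>-\infty$ at some vector below $\mu$. Hence $\bar r(\mu)=r(\mu)$ by Lemma 2(1). It follows that $\sigma'(\mu)\le F(\mu)\le\mu$, and so $\rho'\le\mu$. ∎

### 5.2. Thresholds

The *threshold* $\theta_i$ is the value that $\rho_i$ had just before the latest switch of $i$, or $-\infty$ if there has been none. By Lemma 3, $\theta\le\rho$, and $\theta_i<\rho_i$ whenever $\rho_i>-\infty$.

**Lemma 4 (Thresholds).** *If $d\ge\theta$ and $\sigma(d)\le d$, then $d\ge\rho$.*

*Proof.* Initially the claim is trivial. Assume it for $(\sigma,\rho,\theta)$, and let $d\ge\theta'$ satisfy $\sigma'(d)\le d$. Put $e=\min(d,\rho)$. Then $e\ge\theta$ and $\sigma(e)\le\sigma(\rho)=\rho$.

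- For $i\in S$, we have $d_i\ge\theta'_i=\rho_i$, so $e_i=\rho_i$.
- For $i\notin S$, we have $\sigma_i(e)\le\sigma_i(d)=\sigma_i'(d)\le d_i$.

In both cases $\sigma_i(e)\le e_i$. The induction hypothesis gives $e\ge\rho$. Thus $d$ is a post-solution of $\sigma'$ above $\rho$, and $d\ge\rho'$ by the definition of $\rho'$. ∎

**Lemma 5 (Reflection).** *If $a\le\sigma(a)$ and $a$ has no entry $+\infty$, then $a\le\rho$.*

*Proof.* The vector $b=\max(a,\rho)$ is a pre-solution of $\sigma$. It has the same infinite entries as $\rho$, because $\rho_i=-\infty$ implies $a_i\le\sigma_i(a)=-\infty$. Define $d$ by

$$
d_i=\rho_i-\varepsilon\,(b_i-\rho_i)
$$

where $\rho_i$ is finite, and by $d_i=\rho_i$ elsewhere. For small $\varepsilon>0$ we have $\theta\le d\le\rho$. Moreover, $\rho=(d+\varepsilon b)/(1+\varepsilon)$.

We claim that $\sigma(d)\le d$. If $\rho_i$ is infinite, then $\sigma_i(d)\le\sigma_i(\rho)=\rho_i=d_i$. If $\rho_i$ is finite and $\sigma_i(d)>d_i$, then $\sigma_i(b)\ge b_i$ and Lemma 2(2) give $\sigma_i(\rho)>\rho_i$, which is false.

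Lemma 4 now yields $d\ge\rho$. This forces $b=\rho$. ∎

### 5.3. Evaluating max-strategies

Let $J$ be the set of coordinates switched so far. Let $A(\sigma)$ be the set of pre-solutions of $\sigma$ that are real on $J$ and equal to $-\infty$ elsewhere. By monotonicity, $A(\sigma)$ is closed under the maximum of two vectors.

This set is described by linear constraints. For each $i=(v,j)\in J$, take a private copy $(x,x',y)$ of the variables of $\sigma_i$, and write

$$
\bar p(x,x',y),\qquad Tx\le a_u,\qquad a_i\le T_jx'. \tag{$*$}
$$

Here $u$ is the source of the selected edge, and $\bar p$ is the selected path with its inequalities made non-strict. For start coordinates, omit the first two constraints. All coordinates of $u$ lie in $J$, since $\sigma_i(\rho)=\rho_i>-\infty$. The set $A(\sigma)$ is the projection of the solutions of $(*)$ onto the variables $a_i$.

**Lemma 6 (Evaluation).** *The set $A(\sigma)$ is nonempty, and $\rho=\sup A(\sigma)$.*

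*Proof.* We first observe the following, for any nonempty $A(\sigma)$, any closed rule $\bar r$ and any $c\in\overline{\mathbb R}$:

$$
\bar r(\sup A(\sigma))>c\quad\Longrightarrow\quad \bar r(a)>c\ \text{ for some } a\in A(\sigma). \tag{$**$}
$$

Indeed, a witness of value $>c$ imposes finitely many real lower bounds $T_kx\le d_{u,k}$ on the argument $d$. Each is met by some element of $A(\sigma)$, because finite suprema over $(*)$ are attained. The maximum of these elements meets them all.

Initially the lemma is trivial. Assume it for $(\sigma,\rho)$, and put $\hat a=\sup A(\sigma')$. We show that $\hat a$ is a post-solution of $\sigma'$ above $\rho$.

By $(**)$ and closure under maxima, every element of $A(\sigma)$ lies below some $a\in A(\sigma)$ with $\sigma'_i(a)>\rho_i\ge a_i$ for all $i\in S$. Such an $a$ is a pre-solution of $\sigma'$. It remains one if each entry $a_i=-\infty$ with $i\in S$ is raised to a real number below $\sigma'_i(a)$. Hence $A(\sigma')\neq\emptyset$ and $\hat a\ge\rho$.

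Suppose that $\sigma'_i(\hat a)>\hat a_i$ for some $i$. By $(**)$, some $a\in A(\sigma')$ has $\sigma'_i(a)>\hat a_i$. Raising $a_i$ slightly above $\hat a_i$ then keeps $a$ in $A(\sigma')$, a contradiction. Hence $\sigma'(\hat a)\le\hat a$.

The definition of $\rho'$ now gives $\hat a\ge\rho'$. Lemma 5, applied to $(\sigma',\rho')$, gives $\hat a\le\rho'$. ∎

In Example 1, the first two rounds set $\rho_{\mathrm{st}}=\infty$ and $\rho_1=0$. The third selects the second path of $s$, with threshold $\theta_1=0$. Maximizing $a$ subject to $x\le3$, $x\le a$ and $a\le x/2+2$ gives $7/2$. The path $x'=x$ would give an unbounded linear program, but it is never an improvement.

### 5.4. Improving max-strategies

A start coordinate can be switched exactly when its value is not yet $\infty$. Any other coordinate $(v,j)$ can be switched exactly when

$$
\bigvee_{(u,s,v)\in E}\big(s(x,x',y)\wedge Tx\le\rho_u\wedge T_jx'>\rho_{v,j}\big)
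$$

is satisfiable, where atoms with an infinite bound are replaced by their truth values. A satisfiable path through this formula gives the new rule. If no coordinate can be switched, then $\rho$ is inductive.

**Theorem 7.** *For every program $G$ and rational template matrix $T$ as in Section 3, and for every choice of improvements, the algorithm returns $\mu$ and visits no strategy twice. A round needs at most $|K|$ satisfiability queries and $|K|$ linear programs, all of polynomial size. The algorithm runs in exponential time and polynomial space.*

*Proof.* By Lemma 6, each $\rho_i$ with $i\in J$ is the supremum of $a_i$ subject to $(*)$. This linear program has polynomial size and depends only on $\sigma$ and $i$. Thus $\rho$ is determined by $\sigma$ and has polynomial size. The satisfiability queries then have polynomial size too.

Since $\rho$ increases strictly, no strategy recurs. There are at most exponentially many strategies, and only the current pair $(\sigma,\rho)$ is stored. The final $\rho$ is inductive and satisfies $\rho\le\mu$, so it equals $\mu$. ∎

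## 6. Complexity

We now show that abstract reachability is $\Pi_2^p$-complete. The proofs in this section use only Sections 2 and 3.

### 6.1. A lower bound on the complexity

**Theorem 8.** *Abstract reachability is $\Pi_2^p$-hard, even for programs with one variable and one loop head, and with $T=(1)$.*

*Proof.* Deciding the truth of a propositional sentence

$$
\forall y_1\dots y_k\ \exists y_{k+1}\dots y_l\ \varphi
$$

is $\Pi_2^p$-complete [17]. Put $\varphi$ in negation normal form. Obtain $\hat\varphi$ by replacing the literals $y_i$ and $\neg y_i$ with $y_i=1$ and $y_i=0$, respectively. Consider the edges $(\mathrm{st},\,x'=0,\,1)$, $(1,s,1)$ and $(1,\,x\ge2^k,\,2)$, where

$$
s\;\equiv\;\bigwedge_{i=1}^{l}(y_i=0\vee y_i=1)\ \wedge\ x=\sum_{i=1}^k2^{i-1}y_i\ \wedge\ \hat\varphi\ \wedge\ x'=x+1 .
$$

Call an integer $h$ *good* if $0\le h<2^k$ and its $k$ binary digits extend to a model of $\varphi$. The transitions of $s$ are exactly $h\to h+1$ for good $h$.

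Let $b$ be the least non-negative integer that is not good. The loop visits $0,1,\dots,b$, and it preserves $x\le b$. Hence $\mu_1=b$. Point $2$ is therefore abstractly reachable exactly when $b=2^k$, that is, when the sentence is true. ∎

### 6.2. An upper bound on the complexity

All we need is that $\mu$ has polynomial size. This follows from the proof of Theorem 7, but the next two lemmas prove it directly.

**Lemma 9 (Test points).** *Let $V(d,z)$ be a formula in real vectors $d$ and $z$. There is a finite set $\mathcal Z$ of affine maps, each of size polynomial in the size of $V$, such that for every $d$,*

$$
\exists z\ V(d,z)\iff V(d,Z(d))\text{ for some }Z\in\mathcal Z .
$$

*Proof.* Write the atoms as $\alpha^\top z\le\beta(d)$ or $\alpha^\top z<\beta(d)$, with $\beta$ affine. Suppose that $V(d,z_0)$ holds. Substitute $z=z^+-z^-$, and consider the following linear program in non-negative variables $z^+,z^-,\varepsilon$. Maximize $\varepsilon$ subject to $\varepsilon\le1$ and to the atoms true at $z_0$, each strict one being written as $\alpha^\top z+\varepsilon\le\beta(d)$.

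The optimum is positive and is attained at a vertex. The corresponding $z$ satisfies every atom true at $z_0$. Since $V$ has no negations, it satisfies $V$.

The vertex is $M^{-1}g(d)$, where $M$ is a nonsingular matrix of constraint rows and $g(d)$ lists their right-hand sides. These rows come from a finite list that does not depend on $d$, and $g$ is affine. Each such choice of rows therefore defines an affine map $d\mapsto z$, of polynomial size by Cramer's rule. Let $\mathcal Z$ be the set of these maps. ∎

**Lemma 10 (Small invariants).** *The finite entries of $\mu$ are rational numbers of size polynomial in the size of $G$ and $T$.*

*Proof.* Fix the infinite entries of $\mu$, which include all start coordinates, and let $d$ vary over the reals in the remaining $q$ coordinates. Put $z=(x,x',y)$. The vector $d$ fails to be inductive exactly when some $z$ satisfies

$$
V(d,z)\;\equiv\;\bigvee_{(u,s,v)\in E}\ \bigvee_{j=1}^m\big(s\wedge Tx\le d_u\wedge T_jx'>d_{v,j}\big).
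$$

Atoms with an infinite bound are again replaced by their truth values. By Lemma 9, whether $d$ is inductive depends only on the signs of the finitely many affine functions $\alpha^\top Z(d)-\beta(d)$, one for each atom and each $Z\in\mathcal Z$. Each of these functions has polynomial size.

Consider those that vanish at $\mu$, and suppose that they all vanish at $\mu+h$ for some $h\neq0$. For small $\delta>0$, every one of the functions then has the same sign at $\mu+\delta h$ and $\mu-\delta h$ as at $\mu$. Both vectors are thus inductive. But they cannot both lie above $\mu$, a contradiction.

Hence $\mu$ is the only common zero of the functions that vanish at it. Some $q$ of them already determine it, and Cramer's rule bounds its size. ∎

**Theorem 11.** *For programs and rational template matrices as in Section 3, abstract reachability is in $\Pi_2^p$.*

*Proof.* By Lemma 10 and the leastness of $\mu$, a point $v$ is not abstractly reachable exactly when there is an inductive vector $d$ of polynomial size with $d_v=(-\infty,\dots,-\infty)$. Guess $d$. It is inductive exactly when its start coordinates are $\infty$ and the formula $V(d,\cdot)$ displayed above is unsatisfiable. This is a coNP condition. The complement of our problem therefore lies in $\Sigma_2^p$. ∎

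## 7. Conclusion and further research directions

Both results of Gawlitza and Monniaux follow from the fact that a least element cannot be moved in two opposite directions. Applied to the least invariant, this gives the size bound behind membership in $\Pi_2^p$. Applied to the iterates, which are least above their thresholds, it shows that linear programming evaluates the visited strategies correctly.

Lemma 4 uses only monotonicity, and Lemma 5 uses concavity along a single segment. Polyhedrality enters through the attainment of suprema and the size bounds. It would be interesting to see whether thresholds also shorten the analysis of strategy iteration for quadratic templates [9], where suprema need not be attained.
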